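\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\cP}{\mathcal P}
\newcommand{\cPc}{\overline{\mathcal P}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Mo}{\mathsf M}

\begin{document}

\title*{Sharp minimax skewness-kurtosis adjusted confidence estimators and tests without tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\abstract{Confidence intervals for an expectation are constructed from the variance, the skewness $g_1$ and the kurtosis $g_2$, or more generally from the central moments up to any even order. No further moment needs to exist. For all vanishing levels $\alpha(n),\beta(n)$ of order $e^{-o(n)}$, the largest non-covering probability over the moment class is asymptotically equivalent to $\alpha(n)$, and the largest covering probability at a modified local alternative is asymptotically equivalent to $\beta(n)$. No procedure reduces both by a fixed factor. With four moments, this alternative is closer to the true parameter than that of the adjusted arithmetic mean by the asymptotic factor $(1-g_1^2/(g_2+2))^{1/2}$. Two-sided intervals, tests and exponential families are also treated.}

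\section{Introduction}

Confidence statements about an expectation are commonly calibrated by the central limit theorem. When the admitted error probabilities decrease with the sample size, such a calibration is useful only if its relative error is small. For the arithmetic mean this requires light tails, even if skewness and kurtosis are known. This note determines what can be achieved from a knowledge of the moments alone.

Let $X_i=\mu+\sigma\xi_i$, $i=1,\dots,n$, where the $\xi_i$ are i.i.d. with a law $P$ of expectation $0$, variance $1$, skewness $g_1=E\xi_1^3$ and kurtosis $g_2=E\xi_1^4-3$. Probabilities in this model are written $\PP_\mu$, and $z_q=\Phi^{-1}(q)$ is the standard Gaussian quantile. Richter \cite{Ri} takes $\sigma,g_1,g_2$ as known and lets $\alpha=\alpha(n)$ and $\beta=\beta(n)$ tend to zero. For some $\gamma\in(\frac16,\frac3{10}]$ he imposes Linnik's condition \cite{Li} and an Osipov-type condition,
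\begin{equation}\label{LO}
E\exp\{|X_1-\mu|^{4\gamma/(2\gamma+1)}\}<\infty,\qquad
\min\{\alpha,\beta\}\gg n^{-\gamma}e^{-n^{2\gamma}/2}.
\end{equation}
His Theorems 1 and 2 provide an interval $ACI^u$, based on $\bar X_n$ and an adjusted quantile, and alternatives $\mu_{1,n}$ such that
\begin{equation}\label{Ri}
\PP_\mu(ACI^u\text{ does not cover }\mu)\sim\alpha,\qquad
\PP_{\mu_{1,n}}(ACI^u\text{ covers }\mu)\sim\beta .
\end{equation}
These alternatives satisfy $\mu_{1,n}-\mu\sim\sigma(z_{1-\alpha}+z_{1-\beta})/\sqrt n$.

Several other methods dispense with exponential moments. Self-normalization gives small relative errors under a few moments, but in restricted zones such as $z_{1-\alpha}=O(n^{1/6})$, see \cite{JSW,Wa}. The estimators of Catoni \cite{Ca} and of Lee and Valiant \cite{LV} reach the Gaussian margin up to a factor $1+o(1)$ at levels $e^{-o(n)}$, which determines optimal error probabilities only on the logarithmic scale. At fixed levels, Ramdas and Martinez-Taboada \cite{RM} combine finite-sample validity with the Gaussian width. Optimal error exponents over moment classes were found by Pandit, Meyn and co-authors \cite{PHMV,PM} for tests on a compact sample space, and by van Parys and Zwart \cite{PZ} for estimating a location under one symmetric moment bound; see also \cite{GJN}. Sharp lower bounds for moderate deviation probabilities in regular parametric models are due to Ermakov \cite{Er}.

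Our aim is to obtain the minimax error probabilities themselves, up to a factor $1+o(1)$, from the information used in \cite{Ri}. The tail condition in (\ref{LO}) is dropped, and the second condition is replaced by
\begin{equation}\label{Z}
\alpha\to0,\qquad\beta\to0,\qquad \ln\min\{\alpha,\beta\}=o(n).
\end{equation}
The results hold uniformly over all laws with the given moments. The distance to the alternative shrinks by the factor $(1-g_1^2/(g_2+2))^{1/2}$, and a matching lower bound holds for every procedure. Theorem~\ref{T1} concerns the largest error probabilities over the class, and Corollary~\ref{C1} gives (\ref{Ri}) for each of its members. As in \cite{Ri}, the moments are known and not estimated.

The construction draws on earlier ideas. Deriving confidence limits from a least favorable pair goes back to Huber \cite{Hu}. Proposition~\ref{P1} is a duality statement of the kind found in \cite{PM,GJN,PZ}, and the function $\Psi$ below is an asymmetric relative of Catoni's influence function. The constant $\tau^{-2}$ is Kagan's polynomial Fisher information, known from the variance of polynomial Pitman estimators \cite{KYBM}. An empirical variance check with a fallback also occurs in \cite{RM}. Recovering the Gaussian prefactor by a change of measure is classical \cite{BR}. The work here lies in doing so over a class whose highest power is not uniformly integrable, for statistics that need not be monotone in $\mu$, and for any relative size of $\alpha$ and $\beta$.

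\section{Expectation estimation}
\subsection{Moment adjusted one-sided confidence intervals}

Fix $k\ge2$ and numbers $m_0=1$, $m_1=0$, $m_2=1$, $m_3,\dots,m_{2k}$ such that $(m_{i+j})_{0\le i,j\le k}$ is positive definite. Let $\cP$ be the class of all laws with these moments. The case of known skewness and kurtosis is $k=2$. There, positive definiteness means $g_2+2>g_1^2$ and excludes only two-point laws, for which $\mu$ is known exactly once both values have been observed. Let $\cPc$ be the larger class in which the moment of order $2k$ is only required to be at most $m_{2k}$. If $\xi$ has law $P$, the law of $\xi+v$ is denoted by $P^v$.

For a polynomial $f$ of degree at most $2k$, the numbers $\Mo f=\int f\,dP$ and $\Mo_vf=\int f\,dP^v$ do not depend on $P\in\cP$. By positive definiteness there are a unique $\tau>0$ and a unique polynomial $h$ of degree at most $k$ with
\begin{equation}\label{h}
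\Mo h^2=1,\qquad \Mo(hf)=\tau\,\Mo f'\quad\text{whenever }\deg f\le k .
\end{equation}
Taking $f=1,h,x$ gives $\Mo h=0$, $\Mo h'=1/\tau$ and $\tau\le1$.

From now on (\ref{Z}) is assumed and $n$ is large. Put
\[
a=z_{1-\alpha}/\sqrt n,\qquad b=z_{1-\beta}/\sqrt n,\qquad\lambda=a+b,
\]
so that $\lambda\to0$. With $K(Q|P)=\int\ln(dQ/dP)\,dQ$, taken as $\infty$ unless $Q\ll P$, define
\begin{equation}\label{d}
d=\sup\Big\{\delta\ge0:\ K(Q|P_0)\le\frac{a^2}2,\ K(Q|P_1^\delta)\le\frac{b^2}2
\text{ for some }Q,P_0,P_1\Big\},
\end{equation}
where $Q$ is any law and $P_0,P_1\in\cPc$. The modified local alternative is
\[
\mu^*_{1,n}=\mu+\sigma d .
\]
The next statement shows that (\ref{d}) is a finite-dimensional problem.

\begin{proposition}\label{P1}
The supremum in (\ref{d}) is attained, and $d\le2\sqrt\lambda$. There are $t\in(0,1)$, $s=1-t$ and positive polynomials $p,q$ of degree at most $2k$ with $\Mo p=\Mo_dq=1$ and
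\begin{equation}\label{cert}
s\big(\ln p(x)-a^2/2\big)+t\big(\ln q(x)-b^2/2\big)\ge0,\qquad x\in\mathbb R .
\end{equation}
For any such $(p,q,t)$ and any extremal $(Q,P_0,P_1)$,
\begin{equation}\label{slack}
dQ=p\,dP_0=q\,dP_1^d,\qquad E_Q\ln p=a^2/2,\qquad E_Q\ln q=b^2/2,
\end{equation}
and $Q$ is carried by the at most $2k$ points where (\ref{cert}) is an equality.
\end{proposition}

Fix such $(p,q,t)$. The interval uses $q$ unless the sample suggests that part of $\Mo h^2$ comes from very large values. In that case it uses the following explicit substitute. Put $\theta_0=a/\lambda$, $\theta_1=b/\lambda$ and
\[
w_i(y)=(-1)^iy+\frac{1+\theta_i}6y^2,\qquad U_i=\frac1{\theta_i}\ln(1+\theta_iw_i),\qquad i=0,1.
\]
Let $\Psi=(U_0-U_1)/2$ on $[-3,3]$, extended continuously by constants, and let
\[
\psi=\Psi(\lambda h)-\frac{1+4\theta_0}6\lambda^2,\qquad
p^\circ=e^{a^2/2+\theta_0\psi},\qquad q^\circ=e^{b^2/2-\theta_1\psi}.
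\]
The pair $(p^\circ,q^\circ)$ satisfies (\ref{cert}) with equality for $t=\theta_0$. Further, put
\[
\varepsilon=\Big(\lambda+\Big|\frac d{\tau\lambda}-1\Big|+\frac1{\lambda\sqrt n}\Big)^{1/6},\qquad
\rho=\frac\lambda\varepsilon,\qquad H=\min\Big\{h^2,\frac{\varepsilon^4}{\lambda^2}\Big\}.
\]

Suppose first that $\sigma=1$ and $\beta\le\alpha$. Split the sample into as many disjoint blocks of length $\lceil4/\rho^2\rceil$ as possible, and let $\hat\mu$ be the median of the block means (see \cite{LM} for this estimator). Let $\hat V=n^{-1}\sum_iH(X_i-\hat\mu)$. Take $\hat q=q$ if $\hat V\ge1-2\varepsilon$, and $\hat q=q^\circ$ otherwise. Define
\[
L=\min\Big\{\hat\mu+\rho,\ \inf\Big\{m\ge\hat\mu-\rho-d:\ \sum_{i=1}^n\ln\hat q(X_i-m)>\frac{z_{1-\beta}^2}2\Big\}\Big\}.
\]
If $\alpha<\beta$, let $\tilde L$ be this statistic for the sample $-X_1,\dots,-X_n$ and the moments $(-1)^jm_j$, with $\alpha$ and $\beta$ interchanged, and put $L=-\tilde L-d$. The map $x\mapsto\delta-x$ in (\ref{d}) shows that the reflected problem has the same $d$. For general $\sigma$, compute $L$ from the $X_i/\sigma$ and multiply by $\sigma$. The statistic $L$ is shift equivariant, and the moment adjusted interval is
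\[
ACI^*=[L,\infty).
\]

\begin{theorem}\label{T1}
If (\ref{Z}) holds then, as $n\to\infty$,
\[
\sup_{P\in\cP}\PP_\mu(ACI^*\text{ does not cover }\mu)\sim\alpha(n)
\]
and
\[
\sup_{P\in\cP}\PP_{\mu^*_{1,n}}(ACI^*\text{ covers }\mu)\sim\beta(n).
\]
The same is true for the open interval $(L,\infty)$.
\end{theorem}

\begin{theorem}\label{T2}
If (\ref{Z}) holds then
\[
\mu^*_{1,n}-\mu\sim\tau\,\frac\sigma{\sqrt n}\,(z_{1-\alpha}+z_{1-\beta}).
\]
For $k=2$ one has $\tau^2=1-g_1^2/(g_2+2)$.
\end{theorem}

\begin{theorem}\label{T3}
Assume (\ref{Z}). For any sequence of possibly randomized confidence sets $C_n$, the quantities
$\alpha'=\sup_{P\in\cP}\PP_\mu(\mu\notin C_n)$ and $\beta'=\sup_{P\in\cP}\PP_{\mu^*_{1,n}}(\mu\in C_n)$ satisfy
\begin{equation}\label{opt}
\liminf_{n\to\infty}\Big(\frac b{a+b}\,\frac{\alpha'}\alpha+\frac a{a+b}\,\frac{\beta'}\beta\Big)\ge1 .
\end{equation}
In particular, $\liminf\max\{\alpha'/\alpha,\beta'/\beta\}\ge1$.
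\end{theorem}

\begin{remark}
Theorems~\ref{T1} and \ref{T3} are statements about the exact number $d$. They are not claimed for its equivalent $\tau\lambda$. If $k=2$ and $g_1=0$ then $\tau=1$, and the gain over \cite{Ri} lies in the assumptions, the range of levels and the uniformity.
\end{remark}

For a particular $P$, the error probabilities of $ACI^*$ may be of smaller order than $\alpha$ and $\beta$. If equivalence for every $P$ is wanted, it can be had by deliberately spending the unused error probability. This preserves the distance to first order.

\begin{corollary}\label{C1}
Under (\ref{Z}) there are non-randomized one-sided intervals and alternatives $\mu_{1,n}$, constructed from $\sigma$ and $m_3,\dots,m_{2k}$ without further knowledge of $P$, such that $\mu_{1,n}-\mu\sim\tau\sigma(z_{1-\alpha}+z_{1-\beta})/\sqrt n$ and both relations (\ref{Ri}) hold uniformly in $P\in\cP$.
\end{corollary}

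\subsection{Two-sided confidence intervals}

Now let $\alpha$ and $\beta$ be the admitted probabilities that an interval lies to the right and to the left of $\mu$, respectively. By equivariance, Theorem~\ref{T1} gives the first part of the next statement. The second part is Theorem~\ref{T3} for the half-line starting at the left endpoint.

\begin{corollary}
Under (\ref{Z}), the interval $[L,L+\sigma d]$ satisfies
\[
\sup_{P\in\cP}\PP_\mu(L>\mu)\sim\alpha,\qquad \sup_{P\in\cP}\PP_\mu(L+\sigma d<\mu)\sim\beta .
\]
For any intervals of length less than $\sigma d$, the corresponding suprema $\alpha',\beta'$ over $P$ and $\mu$ satisfy (\ref{opt}).
\end{corollary}

The length $\sigma d$ is asymptotically $\tau$ times that of the two-sided interval in \cite{Ri}.

\section{Testing}

Consider $H_0:\mu\le\mu_0$ against $H_A:\mu\ge\mu_0+\sigma d$, with $P\in\cP$ unknown under both hypotheses.

\begin{theorem}\label{T4}
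Assume (\ref{Z}). For the test that rejects $H_0$ when $L>\mu_0$, the largest error probabilities of the first and second kind are asymptotically equivalent to $\alpha(n)$ and $\beta(n)$. For any sequence of possibly randomized tests, the largest error probabilities $\alpha'$ at $\mu_0$ and $\beta'$ at $\mu_0+\sigma d$ satisfy (\ref{opt}).
\end{theorem}

\section{Application to exponential families}

Suppose that the central moments of $X_1$ up to order four are those of the density $e^{\vartheta x-B(\vartheta)}$, with respect to a measure having more than two support points, at a known interior parameter $\vartheta$. The law of $X_1$ need not be a shift of this density. For $k=2$, Theorem~\ref{T2} gives
\[
\tau^2=1-\frac{B'''(\vartheta)^2}{B''(\vartheta)\,\big(B^{(4)}(\vartheta)+2B''(\vartheta)^2\big)} .
\]
This equals $(\nu+1)/(\nu+3)$ for the gamma law of shape $\nu$, and $2\nu/(2\nu+1)$ for the Poisson law of mean $\nu$.

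For the exponential law all orders are explicit. By (\ref{h}), $\tau^{-2}=\sum_{j=1}^k(\Mo\pi_j')^2$, where the $\pi_j$ are the orthonormal polynomials. Here these are shifted Laguerre polynomials, and integration by parts gives $|\Mo\pi_j'|=1$. Hence $\tau^2=1/k$. Skewness and kurtosis thus shorten the interval of \cite{Ri} by the asymptotic factor $1/\sqrt2$, and the moments up to order $2k$ shorten it by $1/\sqrt k$.

\section{Proofs}

We take $\sigma=1$. Positive constants $c,C$ depend only on the moments and may change from line to line. For polynomials of degree at most $2k$, $\|f\|$ is the largest absolute value of a coefficient. Three standard facts are used.

(F1) Numbers $m_0,\dots,m_{2k}$ with a positive definite Hankel matrix are the moments of a finitely supported measure \cite{CF}. This has two consequences. First, every $P\in\cPc$ is a total variation limit of laws $(1-\eta)P+\eta P'\in\cP$, where $P'$ has the same lower moments and a suitably larger last one. So for fixed $n$, suprema of probabilities over $\cP$ and over $\cPc$ agree. Second, $\cP$ contains a compactly supported law $R$ with a small uniform component. By equivalence of norms,
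\begin{equation}\label{norm}
\int f^2dR\ge c\|f\|^2,\qquad\text{and}\qquad\|f\|\le C\,\Mo f\ \text{ if }f\ge0 .
\end{equation}

(F2) If $w$ is $P$-integrable and bounded below by a positive number, then $E_Q\ln w\le K(Q|P)+\ln\int w\,dP$. For finite $K(Q|P)$, equality holds only if $dQ=w\,dP/\int w\,dP$.

(F3) Let $S$ be a sum of $N$ i.i.d. variables with variance $v$ and third absolute central moment $\gamma_3$, and let $u>0$. By the Berry--Esseen inequality and integration by parts, $E[e^{-u(S-x)};S\ge x]$ differs by at most $C\gamma_3v^{-3/2}N^{-1/2}$ from its value for a Gaussian variable with the same mean and variance. The same holds with $S>x$. The Gaussian value is at most $(u\sqrt{2\pi Nv})^{-1}$, and is equivalent to this bound if $x=ES$ and $u^2Nv\to\infty$.

We also use $1-\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ without mention.

\smallskip
{\it Proof of Proposition~\ref{P1}.} The value $\delta=0$ is admissible in (\ref{d}). For any admissible $\delta$, Pinsker's inequality gives $\int|dP_1^\delta-dP_0|\le\lambda$. Applying the Cauchy--Schwarz inequality to $\delta=\int(x-\delta/2)\,d(P_1^\delta-P_0)$ yields $\delta^2\le\lambda(2+\delta^2/2)$, so $\delta\le2\sqrt\lambda$. The class $\cPc$ is weakly compact, laws within bounded divergence of a tight family are tight, and $K$ is jointly lower semicontinuous. Hence the supremum is attained.

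Consider the vectors that consist of the moments of orders $0,\dots,2k$ of two finitely supported nonnegative measures $\nu_0,\nu_1$, followed by numbers $y_0,y_1$ such that $K(Q|\nu_i)\le y_i$, $i=0,1$, for some law $Q$. They form a convex set, because $K$ is jointly convex. For $\delta>d$, the vector made of the moments of $\Mo$, the moments of $\Mo_\delta$, and $a^2/2,b^2/2$ is not in this set. The corresponding vector for $\delta=d$ is therefore not an interior point. By separation there are polynomials $\tilde p,\tilde q$ and numbers $s,t$, not all zero, such that on the set
\[
\int\tilde p\,d\nu_0+\int\tilde q\,d\nu_1+sy_0+ty_1\ge A_0+A_1+\frac{sa^2+tb^2}2,
\]
where $A_0=\Mo\tilde p$ and $A_1=\Mo_d\tilde q$. Since $y_i$ and $\nu_i$ can be increased freely, $s,t\ge0$ and $\tilde p,\tilde q\ge0$. Let $Q$ be the unit mass at $x$ and $\nu_i=u_iQ$. Then for all $u_0,u_1>0$,
\begin{equation}\label{sep}
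u_0\tilde p(x)-s\ln u_0+u_1\tilde q(x)-t\ln u_1\ge A_0+A_1+\frac{sa^2+tb^2}2 .
\end{equation}
Suppose $t=0$. Taking $u_0=1$, $u_1\to0$ and applying $\Mo$ gives $A_1=s=0$. Then $u_0\to0$ gives $A_0=0$, so $\tilde p=\tilde q=0$ by (\ref{norm}), a contradiction. Thus $t>0$, likewise $s>0$, and we may assume $s+t=1$. Letting $u_i\to\infty$ shows that $\tilde p$ and $\tilde q$ are positive. With $p=\tilde p/A_0$, $q=\tilde q/A_1$, $u_0=1/p(x)$ and $u_1=1/q(x)$, inequality (\ref{sep}) becomes (\ref{cert}).

The coefficients of $x^{2k}$ in $p$ and $q$ are nonnegative, so $\int p\,dP_0\le1$ and $\int q\,dP_1^d\le1$. By (F2), $E_Q\ln p\le a^2/2$ and $E_Q\ln q\le b^2/2$. In view of (\ref{cert}), all these inequalities are equalities. This gives (\ref{slack}) and equality in (\ref{cert}) $Q$-almost surely. Finally, $p$ and $q$ are not both constant, so $sp'q+tpq'$ is a nonzero polynomial of degree at most $4k-1$. Hence the left side of (\ref{cert}) has at most $2k$ minima. \qed

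\smallskip
Fix an extremal triple $(Q,P_0,P_1)$. Put $\kappa(y)=y^2\min\{y^2,1\}$ and
\[
\Lambda(P)=1-\int h^2(1-\lambda^2h^2)_+\,dP .
\]
Then $\Lambda(P)\ge\lambda^{-2}\int\kappa(\lambda h)\,dP$ on $\cPc$, with equality on $\cP$. The derivative of $\lambda^{-2}\kappa(\lambda h)$ is bounded by $4|hh'|$, so
\begin{equation}\label{shift}
\lambda^{-2}\Big|\int\kappa(\lambda h)\,d(P^v-P)\Big|\le Cv,\qquad P\in\cPc,\ 0\le v\le2 .
\end{equation}

\begin{lemma}\label{L1}
For $P\in\cPc$ and $0\le v\le2$,
\begin{align*}
\ln\int p^\circ dP&\le-ca\lambda\Lambda(P),\\
\ln\int q^\circ dP^v&\le b\big[\lambda-v/\tau+Cv(v+\lambda)-c\lambda\Lambda(P)\big].
\end{align*}
\end{lemma}

{\it Proof.} On $[-3,3]$ we have $1/4\le1+\theta_iw_i\le7$. Hence $\Psi$ is bounded and Lipschitz, uniformly in $\theta_0$. Using $\theta_0+\theta_1=1$, one computes for $D=U_0+U_1$ that
\[
D'(y)=\frac{(1+\theta_0)(1+\theta_1)\,y^3}{18(1+\theta_0w_0(y))(1+\theta_1w_1(y))}.
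\]
So $cy^4\le D(y)\le C$ on $[-3,3]$. On this interval $(-1)^i\Psi=U_i-D/2$, and therefore
\[
w_i-\frac{e^{(-1)^i\theta_i\Psi}-1}{\theta_i}=(1+\theta_iw_i)\,\frac{1-e^{-\theta_iD/2}}{\theta_i}\ge cy^4 .
\]
The parabola $w_i$ has its vertex in $[-3,3]$. For $|y|>3$, the left side thus exceeds its value at the nearer endpoint by at least $(|y|-3)^2/6$. Consequently
\[
e^{(-1)^i\theta_i\Psi(y)}\le1+\theta_i\big(w_i(y)-c\kappa(y)\big),\qquad y\in\mathbb R .
\]
Let $P\in\cP$ and put $y=\lambda h(x)$. Integrate with respect to $P$ for $i=0$ and to $P^v$ for $i=1$. The assertions follow from $\ln(1+u)\le u$, $\Mo_vh=v/\tau+O(v^2)$, $\Mo_vh^2=1+O(v)$, (\ref{shift}) and the identities
\[
\frac{a^2}2+\theta_0\lambda^2\,\frac{(1+\theta_0)-(1+4\theta_0)}6=0,\qquad
\frac{b^2}2+\theta_1\lambda^2\,\frac{(1+\theta_1)+(1+4\theta_0)}6=b\lambda .
\]
All integrands in the statement are bounded, so it extends to $\cPc$ by (F1). \qed

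\smallskip
Define polynomials $f_0,f_1,r$ by
\[
p=1+t\lambda f_0,\qquad q=1-s\lambda f_1,\qquad r=(f_0-f_1)/\lambda .
\]

\begin{lemma}\label{L2}
We have $d\sim\tau\lambda$, $\varepsilon\to0$ and $\Lambda(P_0)+\Lambda(P_1)\le C\varepsilon^6$. Coefficientwise, $f_0,f_1\to h$ and $r\to(1+h^2)/2$. Moreover $r\ge1/2$,
\begin{equation}\label{fr}
|f_0|+|f_1|\le C(\sqrt r+\lambda r),
\end{equation}
and for every sequence $\eta\to0$,
\begin{equation}\label{bulk}
f_i(x)=h(x)+o(1)(1+|x|^k)\quad\text{uniformly for }|x|\le\eta\lambda^{-1/k}.
\end{equation}
\end{lemma}

{\it Proof.} Apply (F2) to $(p^\circ,P_0)$ and to $(q^\circ,P_1^d)$, divide by $a$ and $b$ respectively, and add. The terms $\pm E_Q\psi/\lambda$ cancel, and Lemma~\ref{L1} gives
\[
d/\tau+c\lambda\big(\Lambda(P_0)+\Lambda(P_1)\big)\le\lambda+Cd(d+\lambda).
\]
As $d\to0$, this implies $d\le\tau\lambda+C\lambda^2$, and then $\Lambda(P_0)+\Lambda(P_1)\le C\varepsilon^6$.

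Let $\phi(y)=y-\ln(1+y)$, so that $\phi(y)\ge c\min\{y^2,|y|\}$ for $y>-1$. Dividing (\ref{cert}) by $st$ and using $a^2/t+b^2/s\ge\lambda^2$, we obtain
\begin{equation}\label{r}
\lambda^2r\ge\frac{\phi(t\lambda f_0)}t+\frac{\phi(-s\lambda f_1)}s+\frac{\lambda^2}2 .
\end{equation}
In particular $r\ge1/2$. From $\Mo f_0=\Mo_df_1=0$,
\begin{equation}\label{Mr}
\lambda\,\Mo r=\Mo_df_1-\Mo f_1=d\,\Mo f_1'+O(d^2\|f_1\|).
\end{equation}
By (\ref{norm}), $\|r\|\le C\,\Mo r\le C\|f_1\|$, and so $\|f_0\|\ge\|f_1\|/2$. Also by (\ref{norm}), $p$ and $q$ are uniformly bounded on the support of $R$. Integrating (\ref{r}) with respect to $R$ therefore gives
\[
c\big(t\|f_0\|^2+s\|f_1\|^2\big)\le\Mo r\le C\|f_1\| .
\]
Thus $\|f_0\|$, $\|f_1\|$ and $\|r\|$ are bounded.

Take any subsequence along which $f_1\to f_*$, $r\to r_*$ and $d/\lambda\to d_*\in[0,\tau]$. Then $f_0\to f_*$ as well. By (\ref{r}), $r_*\ge(1+f_*^2)/2$ on $\mathbb R$, which forces $\deg f_*\le k$. By (\ref{Mr}) and (\ref{h}),
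\[
\Mo r_*=\frac{d_*}\tau\,\Mo(hf_*)\le(\Mo f_*^2)^{1/2}\le\frac{1+\Mo f_*^2}2\le\Mo r_* .
\]
Equality holds throughout. Hence $d_*=\tau$, $f_*=h$ and $r_*=(1+h^2)/2$. This proves the limit relations, including $\varepsilon\to0$.

If $s\ge1/2$, then (\ref{r}) gives $\min\{\lambda^2f_1^2,\lambda|f_1|\}\le C\lambda^2r$. If $t\ge1/2$, it gives the same for $f_0$. Since $f_0-f_1=\lambda r$, (\ref{fr}) follows. By (\ref{fr}), the polynomials $u\mapsto\lambda f_i(u\lambda^{-1/k})$ are uniformly bounded on $[-1,1]$. So the coefficient of $x^j$ in $f_i$ is $O(\lambda^{j/k-1})$. For $|x|\le\eta\lambda^{-1/k}$, the terms with $j>k$ are then $O(\eta|x|^k)$. Together with $f_i\to h$ this proves (\ref{bulk}). \qed

\smallskip
{\it Proof of Theorem~\ref{T2}.} The first assertion is part of Lemma~\ref{L2}. For $k=2$, conditions (\ref{h}) are met by the stated $\tau$ and
$h(x)=\tau^{-1}\big(x-g_1(x^2-1)/(g_2+2)\big)$, as is seen by inserting $f=1,\ x,\ x^2-1$. \qed

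\smallskip
Let $\ell=(\ln p-a^2/2)/t$. By Proposition~\ref{P1}, $\ell=-(\ln q-b^2/2)/s$ on the common support of $Q$, $P_0$ and $P_1^d$, and
\begin{equation}\label{tilt}
E_Q\ell=0,\qquad dP_0=e^{-a^2/2-t\ell}dQ,\qquad dP_1^d=e^{-b^2/2+s\ell}dQ .
\end{equation}

\begin{lemma}\label{L3}
We have $E_Q|\ell|^3=o(\lambda^2)$, $E_Q\ell^2\sim\lambda^2$, $t\lambda\sim a$ and $s\lambda\sim b$.
\end{lemma}

{\it Proof.} Put $\omega=r\min\{1,\lambda\sqrt r\}$. As a function of $r$, this is increasing and has Lipschitz constant $3/2$. By Lemma~\ref{L2},
\[
\omega\le\lambda+h^2\min\{1,\lambda|h|\}+o(1)(1+x^{2k}).
\]
The Cauchy--Schwarz inequality, $\Lambda(P_i)\to0$ and (\ref{shift}) show that $\int\omega\,dP_0\to0$ and $\int\omega\,dP_1^d\to0$. By (\ref{fr}), $\min\{|\lambda f_i|^3,|\lambda f_i|\}\le C\lambda^2\omega$.

Assume $s\ge1/2$. The other case is the same with the two sides interchanged and $-\ell$ in place of $\ell$. On the support of $Q$ we have $\ell\le\lambda|f_0|$ and $-\ell\le2\ln(1+\lambda|f_1|)$, so
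\[
\ell_-^3+\min\{\ell_+^3,1\}\le C\lambda^2\omega .
\]
By (\ref{tilt}), $dQ\le2\,dP_0$ on $\{\ell<0\}$ and $dQ\le2e^{-\ell/2}dP_1^d$ on $\{\ell>0\}$. Hence $E_Q|\ell|^3=o(\lambda^2)$. Moreover,
\begin{align*}
P_0(t\ell<-1)&\le t^3\int\ell_-^3\,dP_0=o(t^2\lambda^2),\\
P_1^d(s\ell>1)&\le\int\min\{\ell_+^3,1\}\,dP_1^d=o(s^2\lambda^2).
\end{align*}
Now expand $e^{a^2/2}=E_Qe^{-t\ell}$ and $e^{b^2/2}=E_Qe^{s\ell}$, using
$|e^y-1-y-y^2/2|\le|y|^3+e^y1_{\{y>1\}}$. With $v=E_Q\ell^2$ this gives
\[
a^2(1+o(1))=t^2\big(v+o(\lambda^2)\big),\qquad b^2(1+o(1))=s^2\big(v+o(\lambda^2)\big).
\]
Taking square roots and adding yields $\sqrt v\sim\lambda$. The last two assertions follow. \qed

\smallskip
{\it Proof of Theorem~\ref{T3} and of the second part of Theorem~\ref{T4}.} Let $S=\sum_i\ell(X_i)$, and let $E_Q$ now refer to $n$ independent observations from $Q$. By Lemma~\ref{L3}, the error term in (F3) is $o(1/(\lambda\sqrt n))$. Therefore
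\begin{equation}\label{BR}
E_Q[e^{-tS};S>0]\sim\frac1{a\sqrt{2\pi n}},\qquad E_Q[e^{sS};S<0]\sim\frac1{b\sqrt{2\pi n}} .
\end{equation}
Take $\mu_0=0$, and let $\varphi$ be any test. By (F1), its error probabilities under $P_0$ and $P_1^d$ are at most $\alpha'$ and $\beta'$. By (\ref{tilt}) and (\ref{BR}),
\[
e^{na^2/2}\alpha'+e^{nb^2/2}\beta'\ge E_Q\big[\varphi e^{-tS}+(1-\varphi)e^{sS}\big]
\ge\frac{1-o(1)}{\sqrt{2\pi n}}\Big(\frac1a+\frac1b\Big).
\]
Since $e^{na^2/2}\alpha\sim1/(a\sqrt{2\pi n})$, and likewise for $b$ and $\beta$, this is (\ref{opt}). For Theorem~\ref{T3}, take the test that rejects when $\mu\notin C_n$. \qed

\smallskip
The last lemma supplies the Gaussian prefactor in the upper bounds.

\begin{lemma}\label{L4}
Let $P=P(n)\in\cP$ satisfy $\Lambda(P)\to0$, and let $u=a$ or $u=b$. Let $Z=Z_n\ge0$ be measurable functions with $\limsup EZ(\xi_1)\le1$. Suppose that, for a fixed choice of sign and every sequence $\eta\to0$,
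\[
Z(x)=1\pm u\big(h(x)+o(1)(1+|x|^k)\big)\quad\text{uniformly for }|x|\le\eta\lambda^{-1/k}.
\]
Then
\[
\PP\Big(\prod_{i=1}^nZ(\xi_i)\ge e^{nu^2/2}\Big)\le(1+o(1))\,(EZ(\xi_1))^n\,\big(1-\Phi(u\sqrt n)\big).
\]
\end{lemma}

{\it Proof.} Let $B=\{|x|\le\eta\lambda^{-1/k}\}$. For fixed $\eta>0$ we have $\int_{B^c}h^2dP\to0$. If $\deg h=k$, this holds because $\lambda|h|\ge c\eta^k$ on $B^c$ and $\Lambda(P)\to0$. If $\deg h<k$, it follows from the bounded moment of order $2k$. We can therefore let $\eta\to0$ so slowly that $\eta\lambda^{-1/k}\to\infty$ and $\int_Bh^2dP\to1$. Then also $P(B)\to1$ and $\int_Bh\,dP\to0$.

On $B$ we have $Z\to1$ uniformly, and $\ln Z=\pm u(h+o(1)(1+|x|^k))$. Hence $EZ\to1$, and the law $d\tilde P=Z\,dP/EZ$ satisfies $\tilde P(B)\to1$. Under $\tilde P(\cdot\,|B)$, the variable $\ln Z$ has variance $(1+o(1))u^2$. Its third absolute central moment is $o(u^2)$, since $\sup_B|\ln Z|\to0$.

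With $Y=\sum_i\ln Z(\xi_i)-nu^2/2$, the probability to be bounded equals
\[
(EZ)^ne^{-nu^2/2}\,\tilde E[e^{-Y};Y\ge0].
\]
Condition on the set of indices $i$ with $\xi_i\notin B$ and on the values of these $\xi_i$. The other $N$ variables are then i.i.d. with law $\tilde P(\cdot\,|B)$. By Chebyshev's inequality, $N\ge n\tilde P(B)-n^{5/6}$ outside an event of probability at most $n^{-2/3}=o(1/(u\sqrt n))$. For such $N$, (F3) bounds the conditional expectation by $(1+o(1))/(u\sqrt{2\pi n})$, uniformly in the conditioning values. \qed

\smallskip
{\it Proof of Theorem~\ref{T1}.} By equivariance we may take $\mu=0$, so that $X_i=\xi_i$. We have to show that the suprema of $\PP(L>0)$ and $\PP(L\ge0)$ are equivalent to $\alpha$, and those of $\PP(L<-d)$ and $\PP(L\le-d)$ to $\beta$. The reflection in the definition of $L$ interchanges these two assertions. So we assume $\beta\le\alpha$, that is, $a\le b$.

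{\it Step 1: the preliminary estimates.} Let $V(P)=\int H\,dP$ and
\[
G=\{|\hat\mu|<\rho,\ |\hat V-V(P)|\le\varepsilon\}.
\]
Each block mean lies in $(-\rho,\rho)$ with probability at least $3/4$. By Hoeffding's inequality, $\PP(|\hat\mu|\ge\rho)\le e^{-cn\rho^2}$. The supremum and the infimum of $H(\xi_1+v)$ over $|v|\le\rho$ take values in $[0,\varepsilon^4/\lambda^2]$. Their means are within $C\rho\le C\varepsilon^5\le\varepsilon/2$ of $V(P)\le1$, so their variances are at most $2\varepsilon^4/\lambda^2$. Bernstein's inequality for these two variables gives
\begin{equation}\label{G}
\sup_{P\in\cPc}\PP(G^c)\le3e^{-cn\lambda^2/\varepsilon^2}=o(\min\{\alpha,\beta\}).
\end{equation}
For $P\in\cP$ we have $1-V(P)=\int(h^2-\varepsilon^4/\lambda^2)_+dP$. Splitting at $\lambda^2h^2=\varepsilon^4$ and at $\lambda^2h^2=\varepsilon$, respectively, gives
\begin{equation}\label{VL}
1-V(P)\le\varepsilon^{-4}\Lambda(P),\qquad\Lambda(P)\le\varepsilon+2(1-V(P)).
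\end{equation}
By (F1) this also holds on $\cPc$. Hence, on $G$, the choice $\hat q=q$ implies $\Lambda(P)\le7\varepsilon$, and the choice $\hat q=q^\circ$ implies $\Lambda(P)\ge\varepsilon^5$.

For a positive function $w$ define the events
\[
\mathcal A(w)=\Big\{\prod_iw(\xi_i)\ge e^{na^2/2}\Big\},\quad
\mathcal B(w)=\Big\{\max_{0\le v\le2\rho}\prod_iw(\xi_i+d+v)\ge e^{nb^2/2}\Big\}.
\]
Let $\hat p$ be the partner $p$ or $p^\circ$ of $\hat q$. On $G$, $L\ge0$ implies $\sum_i\ln\hat q(\xi_i)\le nb^2/2$ by continuity, and hence $\mathcal A(\hat p)$ by (\ref{cert}). On $G$, $L\le-d$ implies $\mathcal B(\hat q)$, with $v=-d-L$. For the upper bounds it thus suffices to show that
\begin{itemize}
\item $\PP(\mathcal A(p^\circ))=o(\alpha)$ and $\PP(\mathcal B(q^\circ))=o(\beta)$ along any sequence $P(n)\in\cP$ with $\Lambda(P)\ge\varepsilon^5$;
\item $\PP(\mathcal A(p))\le(1+o(1))\alpha$ and $\PP(\mathcal B(q))\le(1+o(1))\beta$ along any sequence $P(n)\in\cP$ with $\Lambda(P)\le7\varepsilon$.
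\end{itemize}

Cover $[0,2\rho]$ by the intervals $I_j=[j/(nb),(j+1)/(nb)]\cap[0,2\rho]$, $0\le j\le2\rho nb$. For $w=q$ or $w=q^\circ$, put $Z_j(x)=\max_{v\in I_j}w(x+d+v)$. In both cases $|w'(x)|\le Cb(1+|x|^{2k-1})$ almost everywhere; for $q$ this uses Lemmas~\ref{L2} and \ref{L3}. Thus
\begin{equation}\label{Zj}
EZ_j(\xi_1)\le Ew\big(\xi_1+d+j/(nb)\big)+C/n .
\end{equation}

{\it Step 2: the case $\Lambda(P)\ge\varepsilon^5$.} The definition of $\varepsilon$ gives $\varepsilon^5\lambda\sqrt n\ge1$. By Lemma~\ref{L1} and Markov's inequality,
\[
\PP(\mathcal A(p^\circ))\le e^{-na^2/2-ca\sqrt n}=o(\alpha).
\]
Since $|\lambda-d/\tau|+\lambda^2\le\lambda\varepsilon^6$ and $\rho\to0$, Lemma~\ref{L1} also gives
$Eq^\circ(\xi_1+d+v)\le e^{-cb(v+\lambda\varepsilon^5)}$ for $0\le v\le2\rho$. By (\ref{Zj}), $(EZ_j)^n\le e^{C-cj-cb\sqrt n}$. Markov's inequality and summation over $j$ yield
\[
\PP(\mathcal B(q^\circ))\le Ce^{-nb^2/2-cb\sqrt n}=o(\beta).
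\]

{\it Step 3: the case $\Lambda(P)\le7\varepsilon$.} By (\ref{bulk}) and $t\lambda\sim a$, Lemma~\ref{L4} applies to $Z=p$ with $u=a$. As $Ep(\xi_1)=1$, it gives $\PP(\mathcal A(p))\le(1+o(1))\alpha$.

Next, $\Mo_df_1=0$, $f_1\to h$ and $s\lambda\sim b$ imply, uniformly for $0\le v\le2\rho$,
\[
Eq(\xi_1+d+v)=1-(1+o(1))\,bv/\tau .
\]
So $(EZ_j)^n\le e^{C-cj}$ by (\ref{Zj}). By (\ref{bulk}), Lemma~\ref{L4} with $u=b$ applies to $Z_j$ for any sequence $j=j(n)$, and hence uniformly in $j$. For a fixed integer $J$, the intervals $I_j$ with $j\ge J$ therefore contribute at most $Ce^{-cJ}\beta$ to $\PP(\mathcal B(q))$.

The remaining values $v\le J/(nb)$ have to be treated together. Let $\chi(x)=h'(x)1_{\{|x|\le T\}}$, where $T\ge1$ is fixed and so large that $E\chi(\xi_1)\ge1/\tau-C/T\ge1/2$. By Hoeffding's inequality, the event $\sum_i\chi(\xi_i)<0$ has a probability that is exponentially small in $n$, and hence $o(\beta)$. Outside this event,
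\[
\max_{0\le v\le J/(nb)}\prod_iq(\xi_i+d+v)\le\prod_iZ^*(\xi_i),
\]
where
\[
Z^*(x)=\max_{0\le v\le J/(nb)}q(x+d+v)\,e^{bv\chi(x)} .
\]
The derivative in $v$ of the function maximized here is
\[
e^{bv\chi(x)}\big(q'(x+d+v)+b\chi(x)q(x+d+v)\big).
\]
It is $o(b)$ uniformly for $|x|\le T$, because $q\to1$ and $q'/b\to-h'$ locally uniformly. For $|x|>T$ it is at most $Cb|x|^{2k-1}$ in absolute value. Since $Eq(\xi_1+d)=1$,
\[
EZ^*(\xi_1)\le1+\frac Jn\Big(\frac CT+o(1)\Big).
\]
Also $e^{bv\chi}=1+o(b)$ uniformly, so Lemma~\ref{L4} applies to $Z^*$. Altogether,
\[
\limsup_{n\to\infty}\PP(\mathcal B(q))/\beta\le e^{CJ/T}+Ce^{-cJ}.
\]
Let first $T\to\infty$ and then $J\to\infty$. With Steps 1 and 2 we have proved
\begin{equation}\label{up}
\sup_{P\in\cP}\PP(L\ge0)\le(1+o(1))\alpha,\qquad\sup_{P\in\cP}\PP(L\le-d)\le(1+o(1))\beta .
\end{equation}

{\it Step 4: the bounds are attained.} Let the $\xi_i$ have law $P_1$. By Lemma~\ref{L2} and (\ref{VL}), $1-V(P_1)\le C\varepsilon^2\le\varepsilon$, so $\hat q=q$ on $G$. On $G$, the inequality $\sum_i\ln q(\xi_i+d)>nb^2/2$ then implies $L<-d$. By (\ref{tilt}) and (\ref{BR}), this inequality has probability
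\[
e^{-nb^2/2}E_Q[e^{sS};S<0]\sim\beta .
\]
With (\ref{G}) and (F1) we obtain $\sup_{P\in\cP}\PP(L<-d)\ge(1-o(1))\beta$.

Finally, apply Theorem~\ref{T3} to $ACI^*$. Since $a\le b$, and $\beta'\le(1+o(1))\beta$ by (\ref{up}), inequality (\ref{opt}) gives $\sup_{P\in\cP}\PP(L>0)\ge(1-o(1))\alpha$. \qed

\smallskip
{\it Proof of the first part of Theorem~\ref{T4}.} By equivariance, $\PP_\mu(L>\mu_0)$ is nondecreasing in $\mu$. The largest errors thus occur at $\mu_0$ and $\mu_0+d$, where Theorem~\ref{T1} applies. \qed

\smallskip
{\it Proof of Corollary~\ref{C1}.} Set aside $N=\lceil n\lambda\rceil$ pairs of observations. Then $N=o(n)$ and $|\ln\min\{\alpha,\beta\}|=o(N)$. Since $E(\xi_1-\xi_2)^2=2$ and $E(\xi_1-\xi_2)^4\le C$, each pair is untied with probability at least $c$. As in von Neumann's device, the orderings within the untied pairs are independent fair bits. Except with probability $e^{-cN}$ there are at least $cN$ of them. From these bits one can therefore form a shift invariant statistic $W\in\{-1,0,1\}$ with $\PP(W=1)\sim\alpha$ and $\PP(W=-1)\sim\beta$, uniformly on $\cP$.

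Construct $L'$ and $d'$ from the other observations with the levels $\alpha/|\ln\alpha|$ and $\beta/|\ln\beta|$. By Theorem~\ref{T2}, $d'\sim\tau\lambda$. By Theorem~\ref{T1}, $\PP_\mu(L'>\mu)=o(\alpha)$ and $\PP_\mu(L'\le\mu-d')=o(\beta)$, uniformly on $\cP$. As $W$ and $L'$ are independent,
\begin{align*}
\PP_\mu(L'+d'W>\mu)&=\PP(W=1)\,\PP_\mu(L'>\mu-d')+o(\alpha)\sim\alpha,\\
\PP_\mu(L'+d'W\le\mu-d')&=\PP(W=-1)\,\PP_\mu(L'\le\mu)+o(\beta)\sim\beta .
\end{align*}
The interval $[L'+d'W,\infty)$ and the alternative $\mu_{1,n}=\mu+d'$ have the required properties. \qed

\end{document}
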